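\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\mm}{\mathfrak m}

\title{Extracting Sparse Governing Equations from an Affine Gauge\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning identifies a latent dynamical system only up to an affine change of coordinates. In the wrong coordinates, a system with few terms per equation contains every term of the library. We prove that for almost every sparse polynomial system this last ambiguity can be removed in polynomial time. For each degree $\delta\ge2$, our algorithm takes a noisy copy of a random sparse vector field on $\R^d$, written in an arbitrary affine gauge. It returns the true variables, up to order and scale, and the exact list of terms. It succeeds whenever the number of top-degree terms per equation lies between $C\log d$ and $d^{\delta-1}/\mathrm{polylog}\,d$, and it tolerates adversarial noise of inverse polynomial size. No interventions or additional environments are needed. For generic coefficients the recovered system is a sparsest member of its affine orbit. A worst-case version covers networks without short cycles, down to two terms per equation.
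\end{abstract}

\section{Introduction}

The goal of data-driven equation discovery is a short list of terms that a scientist can read \citep{brunton2016}. When the state is hidden behind nonlinear measurements, the variables have to be discovered along with the terms \citep{champion2019}. Contrastive learning now solves the nonlinear part of this problem. It recovers the latent state and its dynamics up to an affine map, from clean observations \citep{laiz2025} or from many noisy views \citep{muratore2026}.

An affine map is still enough to make the equations unreadable. \citet{muratore2026} therefore propose to search the affine orbit of the learned field for its sparsest member. Their $L_1$ heuristic, restarted $200$ times, leaves spurious terms in the Lorenz system even without observation noise, and they leave robust gauge-aware sparse regression as an open problem. With a similar search, \citet{schmidt2026} recover the sparse structure of $11$ of $71$ systems. The search is nonconvex and has $d^2+d$ unknowns, and its analogue for a single polynomial is NP-hard \citep{bdss2024}. The question that remains is this: \emph{can the true variables and the exact terms be computed efficiently from a noisy model that is correct only up to an affine map?}

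We show that they can, for almost all sparse systems. Our contributions are the following.

\begin{itemize}
\item[\emph{(i)}] \emph{Exact symbolic recovery in polynomial time.} We recover random sparse systems of any fixed degree $\delta\ge2$ with up to $d^{\delta}/\mathrm{polylog}\,d$ top-degree terms in total. The gauge and the noise may be chosen by an adversary who knows the system (Theorem~\ref{thm:main}).
\item[\emph{(ii)}] \emph{Two ways to fix the gauge.} With few terms, the true axes are encoded in the span of products of two Jacobians. With many terms, minimizing the Euclidean norm of the coefficients makes the true axes almost orthogonal, and a spectral computation then finds them.
\item[\emph{(iii)}] \emph{Guarantees for fixed supports.} The first method works for arbitrary coefficients on every network without short cycles (Theorem~\ref{thm:girth}). We also give a combinatorial condition under which the true equations minimize the number of terms (Theorem~\ref{thm:sparsest}).
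\end{itemize}

\noindent\textbf{Related Work} Individual latent variables can be identified from changes in the noise \citep{wang2026} or from sparsity of the dependency graph \citep{lachapelle2022}. The latter result concerns the solutions of a combinatorial problem and does not provide an efficient way to find them. It also asks the Jacobians to span all matrices supported on the graph. The Jacobians of a quadratic field span at most $d+1$ dimensions, so this fails as soon as the graph has more edges. \citet{trenta2026} study sparse polynomial equations once the variables are already disentangled.

On the algorithmic side, dictionary learning recovers a sparse matrix $\Theta$ from $L\Theta$ \citep{spielman2012}. A gauge also mixes the columns of $\Theta$, so those methods do not apply. Affine equivalence of polynomials is studied in algebraic complexity \citep{kayal2012}. The closest result we know is the equivalence test of \citet{bds2024} for design polynomials. It requires the common factor of any two monomials to have less than a third of the total degree. For a tensor of order three, such as a quadratic field, this means that no two terms share a variable. One can also look for the equations as low-rank members of their span \citep{johnston2023}, but with $s$ terms per equation the exponent of the running time grows with $s$. Finally, efficient methods for decomposing a random tensor of order $\delta+1$ stop at about $d^{(\delta+1)/2}$ components, and low-degree methods provably go no further \citep{ma2016,wein2023}. We handle nearly $d^\delta$ terms because they all come from one basis.

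Several ingredients are borrowed. Splitting a space by diagonalizing a random element of an adjoint algebra follows \citet{garg2020}. Norm minimization on an orbit goes back to \citet{kempf1979}, and its solution by gradient descent to \citet{burgisser2019}. That suitable supports have a diagonal moment map is known for Lie algebras \citep{lauret2013}, and \citet{kwok2021} control operator scalings through a spectral gap. Random contractions are a standard way to round a fourth-order tensor \citep{schramm2017}.

\section{Sparsity Fixes the Affine Gauge}

\textbf{Problem definition} Let $f:\R^d\to\R^d$ be a polynomial vector field of degree $\delta$,
\[
\dot x_i=f_i(x)=\sum_{|\mu|\le\delta}\theta_{i\mu}x^\mu .
\]
A \emph{term} is a pair $(i,\mu)$ with $\theta_{i\mu}\ne0$, and $\supp f$ is the set of terms. We write $\|f\|$ for the Euclidean norm of the coefficients. A gauge $\mathcal Ax=Lx+b$ turns $f$ into
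\[
\mathcal A_*f(z)=Lf\bigl(L^{-1}(z-b)\bigr).
\]
We are given a learned field $\hat f$ of degree at most $\delta$, and numbers $\kappa\ge2$ and $\xi>0$ such that
\begin{equation}\label{eq:input}
\|\hat f-\mathcal A_*f\|\le\xi,\qquad \|L\|,\ \|L^{-1}\|,\ \|b\|\le\kappa,\qquad \kappa^{-1}\le|\theta_{i\mu}|\le\kappa\ \text{ on }\supp f.
\end{equation}
The task is to find $f$ and $\mathcal A$. Renaming or rescaling the variables does not change the form of the equations. The best possible answer is therefore correct up to a \emph{scaled permutation}, the product of a permutation matrix and an invertible diagonal matrix. Running times count real arithmetic operations, Gaussian samples and eigendecompositions of matrices of polynomial size.

\medskip
\noindent\textbf{Model definition} Let $n=\binom{d+\delta-1}{\delta}$ be the number of monomials of degree $\delta$. Each equation receives about $s$ of them at random. The lower-order terms are nearly arbitrary, and can include strong damping or a structured linear coupling. Throughout, $\delta$ is fixed and $d\to\infty$.

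\begin{theorem}[Polynomial-time symbolic recovery]\label{thm:main}
For every $\delta\ge2$ and $K\ge1$ there are a constant $C$ and a randomized algorithm with the following property. Assume:
\begin{enumerate}
\item[\textnormal{(A1)}] The coefficients of degree $\delta$ are independent, identically distributed and symmetric about zero. Each is nonzero with probability $s/n$, and then has modulus in $[1,K]$. Moreover
\[
C\log d\le s\le d^{\delta-1}/(\log d)^C .
\]
\item[\textnormal{(A2)}] The coefficients of lower degree are deterministic, and at most a tenth of those of degree $\delta-1$ are nonzero.
\end{enumerate}
Then, with probability $1-o(1)$ over $f$, the following holds for all $\mathcal A,\hat f,\kappa,\xi$ that satisfy \eqref{eq:input} and $\xi\le(\kappa d)^{-2C}$. Given $(\hat f,s,\kappa,\xi)$, the algorithm runs in time $(d\log(1/\xi))^C$. With probability $1-o(1)$ it returns a field $f^\star$ and an affine map $\mathcal B$ such that, for some scaled permutation $\Pi$,
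\[
\supp f^\star=\supp\Pi_*f,\qquad
\|f^\star-\Pi_*f\|+\|\mathcal B\circ\mathcal A-\Pi\|\le(\kappa d)^C\xi .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In particular, composing an affinely correct encoder with $\mathcal B$ recovers each latent variable separately.

\section{Recovery Algorithm}

The top-degree part of $f$ is unaffected by the shift $b$. We use it to find the \emph{axes}, the lines spanned by the columns of $L$. This section gives the ideas, and Appendix~\ref{app:main} specifies each stage.

\medskip
\noindent\textbf{Few terms} Let $J$ be the Jacobian of the top-degree part. The coefficients of $J(x)J(x')$ describe two-step routes through the network. When $s\le d^{1/20}$, most nonzero coefficients come from a single route, and so are matrices with one nonzero entry. Their span is then stable under left multiplication by many diagonal matrices, and by no non-diagonal ones. Stability is a linear condition that can be written in any gauge. The eigenvectors of a random solution give most of the axes.

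\medskip
\noindent\textbf{Many terms} For larger $s$ the routes begin to collide, and we use a metric instead. We minimize the Euclidean norm of the top-degree tensor over volume-preserving gauges, which is a geodesically convex problem. At the minimum the true axes are almost orthogonal. Contracting the tensor with itself then gives a linear map on symmetric matrices. On matrices that are diagonal in the true axes, this map involves squares of coefficients. Elsewhere it involves products with independent signs, which cancel. Its leading singular vectors are therefore almost diagonal, and a joint diagonalization gives most of the axes.

\medskip
\noindent\textbf{Completion and readout} Most monomials occur in only one equation. Evaluating the tensor on the axes of such a monomial returns the axis of that equation. This supplies the missing axes, and averaging these evaluations brings the error down to the noise level. Each coordinate of the shift is then a median of ratios of coefficients, and thresholding gives the terms.

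\section{Results for Fixed Supports}

\textbf{Networks without short cycles} The \emph{incidence graph} of $f$ is a bipartite multigraph on the variables and the top-degree terms. It joins the term $(i,\mu)$ to its output $i$ and to its $\delta$ inputs, the variables of $\mu$ counted with multiplicity.

\begin{theorem}[Worst-case recovery]\label{thm:girth}
Suppose that every equation has at least two terms of degree $\delta$, and that the incidence graph has no cycle through eight or fewer terms. There are a constant $C=C(\delta)$ and a randomized polynomial-time algorithm that, for every input satisfying \eqref{eq:input} with $\xi\le(\kappa d)^{-2C}$, finds all $d$ axes to accuracy $(\kappa d)^C\xi$ with probability $1-O(1/d)$.
\end{theorem}

\noindent\textbf{The sparsest representative} We next connect recovery to the objective of \citet{muratore2026},
\begin{equation}\label{eq:l0}
\min_{\mathcal A}\ |\supp\mathcal A_*f| .
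\end{equation}
A monomial of degree $\delta$ is \emph{private} if it occurs in exactly one equation. Two such monomials are \emph{adjacent} if they have a common factor of degree $\delta-1$. For $|\nu|=\delta-1$, the position $(i,\nu)$ is \emph{tied to} $j$ if $x_jx^\nu$ is the only multiple of $x^\nu$ of degree $\delta$ in equation $i$.

\begin{theorem}[The true equations are sparsest]\label{thm:sparsest}
Let $S$ be a support with two properties. For all $i\ne i'$, some private monomial of equation $i$ is adjacent to no monomial of equation $i'$. For every $j$, some position tied to $j$ lies outside $S$. Then, for Lebesgue-almost every $f$ with support $S$, the identity solves \eqref{eq:l0}. Under \textnormal{(A1)} and \textnormal{(A2)}, both properties hold with probability $1-o(1)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:fixed}.

\medskip
\noindent\textbf{Some hypothesis on the support is needed} The Lorenz system has seven terms. In the variables $x$, $u=y-x$ and $z$ it becomes
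\[
\dot x=\sigma u,\qquad \dot u=(\rho-1)x-(\sigma+1)u-xz,\qquad \dot z=x^2+xu-\beta z,
\]
which also has seven. Even an exact solver for \eqref{eq:l0} could not single out the textbook form.

\section{Discussion}

Affine identifiability leaves open whether the governing equations themselves can be obtained. For typical sparse systems we have shown that they can, in polynomial time and with polynomial amplification of the error. The algorithm sees only the learned coefficients, so it can follow any method that identifies a polynomial field up to an affine map.

\medskip
\noindent\textbf{Limitations} Theorem~\ref{thm:main} is asymptotic in $d$. We have not optimized its exponents and we report no experiments. Independent signs exclude exact conservation laws among the top-degree terms. Theorem~\ref{thm:sparsest} shows that the true equations minimize \eqref{eq:l0}, but not that every minimizer is of this form. Finally, our analysis stops when a fraction of about $1/d$ of the library is active, because most monomials then cease to be private. We do not know whether efficient recovery is possible beyond that density.

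\begin{thebibliography}{99}\small
\bibitem[Bandeira et~al.(2025)]{bandeira2025} A.~S. Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac and R.~van Handel. Matrix chaos inequalities and chaos of combinatorial type. \emph{STOC}, 2025.
\bibitem[Baraskar et~al.(2024a)]{bds2024} O.~Baraskar, A.~Dewan and C.~Saha. Testing equivalence to design polynomials. \emph{STACS}, 2024.
\bibitem[Baraskar et~al.(2024b)]{bdss2024} O.~Baraskar, A.~Dewan, C.~Saha and P.~Sinha. NP-hardness of testing equivalence to sparse polynomials and to constant-support polynomials. \emph{ICALP}, 2024.
\bibitem[Brunton et~al.(2016)]{brunton2016} S.~L. Brunton, J.~L. Proctor and J.~N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. \emph{PNAS} 113, 2016.
\bibitem[B\"urgisser et~al.(2019)]{burgisser2019} P.~B\"urgisser, C.~Franks, A.~Garg, R.~Oliveira, M.~Walter and A.~Wigderson. Towards a theory of non-commutative optimization. \emph{FOCS}, 2019.
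\bibitem[Champion et~al.(2019)]{champion2019} K.~Champion, B.~Lusch, J.~N. Kutz and S.~L. Brunton. Data-driven discovery of coordinates and governing equations. \emph{PNAS} 116, 2019.
\bibitem[de~la Pe\~na and Gin\'e(1999)]{pena1999} V.~H. de~la Pe\~na and E.~Gin\'e. \emph{Decoupling}. Springer, 1999.
\bibitem[Garg et~al.(2020)]{garg2020} A.~Garg, N.~Kayal and C.~Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. \emph{FOCS}, 2020.
\bibitem[Haagerup and Pisier(1993)]{haagerup1993} U.~Haagerup and G.~Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 1993.
\bibitem[Johnston et~al.(2023)]{johnston2023} N.~Johnston, B.~Lovitz and A.~Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. \emph{FOCS}, 2023.
\bibitem[Kayal(2012)]{kayal2012} N.~Kayal. Affine projections of polynomials. \emph{STOC}, 2012.
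\bibitem[Kempf and Ness(1979)]{kempf1979} G.~Kempf and L.~Ness. The length of vectors in representation spaces. \emph{Lecture Notes in Math.} 732, 1979.
\bibitem[Kim and Vu(2000)]{kim2000} J.~H. Kim and V.~H. Vu. Concentration of multivariate polynomials and its applications. \emph{Combinatorica} 20, 2000.
\bibitem[Kwok et~al.(2021)]{kwok2021} T.~C. Kwok, L.~C. Lau and A.~Ramachandran. Spectral analysis of matrix scaling and operator scaling. \emph{SIAM J. Comput.} 50, 2021.
\bibitem[Lachapelle et~al.(2022)]{lachapelle2022} S.~Lachapelle et~al. Disentanglement via mechanism sparsity regularization: a new principle for nonlinear ICA. \emph{CLeaR}, 2022.
\bibitem[Laiz et~al.(2025)]{laiz2025} R.~Gonz\'alez Laiz, T.~Schmidt and S.~Schneider. Self-supervised contrastive learning performs non-linear system identification. \emph{ICLR}, 2025.
\bibitem[Lauret and Will(2013)]{lauret2013} J.~Lauret and C.~Will. On the diagonalization of the Ricci flow on Lie groups. \emph{Proc. Amer. Math. Soc.} 141, 2013.
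\bibitem[Ma et~al.(2016)]{ma2016} T.~Ma, J.~Shi and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem[Muratore and Mathis(2026)]{muratore2026} P.~Muratore and M.~W. Mathis. Extracting governing equations from latent dynamics via multi-view contrastive learning. arXiv:2606.13260, 2026.
\bibitem[Schmidt et~al.(2026)]{schmidt2026} T.~Schmidt, R.~Gonz\'alez Laiz, K.~Szuppinger and S.~Schneider. world2vec: Mechanistic world models through latent dynamics learning. arXiv:2610.40637, 2026.
\bibitem[Schramm and Steurer(2017)]{schramm2017} T.~Schramm and D.~Steurer. Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT}, 2017.
\bibitem[Spielman et~al.(2012)]{spielman2012} D.~A. Spielman, H.~Wang and J.~Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.
\bibitem[Talagrand(1996)]{talagrand1996} M.~Talagrand. New concentration inequalities in product spaces. \emph{Invent. Math.} 126, 1996.
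\bibitem[Trenta et~al.(2026)]{trenta2026} A.~Trenta, R.~Massidda, D.~Bacciu and S.~Magliacane. Identifying ODEs from unstructured data with causal representation learning. arXiv:2609.37083, 2026.
\bibitem[Tropp(2015)]{tropp2015} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem[Wang et~al.(2026)]{wang2026} Y.~Wang, W.~Wang, H.~Li, M.~Gong and K.~Zhang. Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228, 2026.
\bibitem[Wein(2023)]{wein2023} A.~S. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. \emph{STOC}, 2023.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proof of the Main Theorem}\label{app:main}

\textbf{Conventions} Until Step 8, ``term'' means a term of degree $\delta$. The sign of a term $\tau$ is $\sigma_\tau$. Given the moduli of the coefficients, these signs are independent and uniform. Put
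\[
p=s/n,\qquad \eta=d^{-1/80}+(s/d^{\delta-1})^{1/2}.
\]
Implied constants depend only on $\delta$ and $K$. The symbol $\Lambda$ denotes a quantity $(\log d)^{O(1)}$ that may grow from line to line. An error is \emph{negligible} if it is at most $(\kappa d)^{O(1)}\xi$. None of these exponents depends on $C$, which we choose last. We may thus assume that $dp=o(1)$, that $\Lambda\eta^{2/3}=o(1)$, and that $\sqrt\xi$ separates negligible errors from quantities of size $(\kappa d)^{-O(1)}$. ``With high probability'' means with probability $1-o(1)$. All events concerning $f$ will be defined without reference to the gauge or the noise.

Let $T$ be the symmetric $\delta$-linear map for which $T(x,\dots,x)$ is the top-degree part of $f$. As a tensor it has an output leg, numbered $0$, and $\delta$ input legs. If $\mu$ has $n_\mu\le\delta!$ orderings, the term $(i,\mu)$ contributes $n_\mu$ entries equal to $T_{i\mu}=\theta_{i\mu}/n_\mu$. A \emph{fibre} is obtained by fixing all indices but one. We write $R\cdot T$ for the tensor in the gauge $R$, obtained by applying $R$ to leg $0$ and $R^{-\top}$ to the other legs. The input tensor is $L\cdot\tilde T$, where $\|\tilde T-T\|$ is negligible. Tensor norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

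\medskip
\noindent\textbf{Concentration tools} Besides the Chernoff, Hoeffding and Bernstein bounds we use four results. In each, the dimensions and the number of variables are $d^{O(1)}$. The failure probabilities in (T1), (T3) and (T4) can be made smaller than any fixed power of $1/d$.
\begin{enumerate}
\item[(T1)] Let $Y$ be a multilinear quadratic form in independent Bernoulli variables, with nonnegative coefficients. If its coefficients and the expectations of its first partial derivatives are $O(1)$, then $Y\le\Lambda(1+\E Y)$ \citep{kim2000}.
\item[(T2)] For fixed matrices $A_{\tau\tau'}$, form four block matrices by attaching each of $\tau,\tau'$ to either the row index or the column index. Then $\E\|\sum_{\tau\ne\tau'}\sigma_\tau\sigma_{\tau'}A_{\tau\tau'}\|$ is at most $\Lambda$ times the largest of their norms. This is decoupling followed by the iterated noncommutative Khintchine inequality \citep{pena1999,haagerup1993,bandeira2025}.
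\item[(T3)] If $A_\tau$ are independent centered matrices of norm $O(1)$, and both $\sum\E A_\tau A_\tau^\top$ and $\sum\E A_\tau^\top A_\tau$ have norm at most $V$, then $\|\sum A_\tau\|\le\Lambda(1+\sqrt V)$ \citep{tropp2015}.
\item[(T4)] Let $Z$ be the length of a sum of independent centered vectors of length $O(1)$, and suppose the covariance of the sum has norm $V$. Then $\operatorname{Var}Z$ and $(Z-\E Z)^2$ are at most $\Lambda(1+V+\E Z)$ \citep{talagrand1996}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are eight steps. Step 3 is used when $s\le d^{1/20}$, and Steps 4, 5 and 7 when $s>d^{1/20}$.

\paragraph{Step 1: The support is spread out.}
With high probability the following hold.
\begin{enumerate}
\item[(S1)] Every equation has between $s/2$ and $2s$ terms, and at least $s/2$ private monomials. Any two equations share fewer than $s/4$ monomials.
\item[(S2)] Every fibre of $T$ has at most $\log d$ nonzero entries.
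\item[(S3)] Say that a set $U$ of variables \emph{blocks} an equation if at least $s/4$ of its terms have an input in $U$. Every $U$ with $|U|\le d/(4e^2\delta)$ blocks at most $16|U|(\log d)/s$ equations. Every $U$ with $|U|\le\sqrt d$ blocks at most $48|U|/s$.
\item[(S4)] For every $j$, a strict majority of the positions tied to $j$ lie outside $\supp f$.
\end{enumerate}
The counts in (S1) are binomial, with means $s$, $s(1-p)^{d-1}$ and $sp$. The count in (S2) is binomial with mean $dp=o(1)$. Both claims follow from Chernoff bounds.

For (S3), a given set of $u$ variables blocks a given set of $w$ equations with probability at most $(4e\delta u/d)^{ws/4}$. If $w$ exceeds the stated bound, this is at most $d^{-2(u+w)}$. There are at most $d^{u+w}$ pairs of sets, and we sum over $u,w\ge1$.

For (S4), consider the positions $(i,\nu)$ such that $x_jx^\nu$ occurs in equation $i$. Their number is binomial with mean $s_1\ge s$, and lies between $0.9s_1$ and $2s_1$. By (A2), at most $0.2s_1$ of them lie in $\supp f$ or have $x_j\mid x^\nu$. Condition on all terms with input $j$. Any other position under consideration can fail to be tied to $j$ only through a term without input $j$, and one such term affects at most $\delta$ positions. The number affected is therefore bounded by a sum of independent variables in $[0,\delta]$ with mean at most $2s_1dp=o(s_1)$. It is at most $0.1s_1$. Each of these bounds fails with probability $e^{-\Omega(s)}$. So at least $0.6s_1$ tied positions lie outside $\supp f$, and at most $0.2s_1$ lie inside.

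\paragraph{Step 2: Random signs cancel.}
With high probability,
\begin{equation}\label{eq:inj}
\|T(y_1,\dots,y_\delta)\|\le\Lambda\|y_1\|\cdots\|y_\delta\|\qquad\text{for all }y_1,\dots,y_\delta .
\end{equation}
To see this, call a unit vector \emph{flat} if its nonzero entries have equal modulus. Sorting the entries and summing by parts writes any unit vector as a combination of flat vectors with total weight at most $\sqrt{1+\log d}$. Contract $T$ with $\delta+1$ flat vectors whose largest support has size $m$. By (S2), the result is a sum of random signs with variance $O((\log d)/m)$. There are $d^{O(m)}$ such tuples, so Hoeffding's inequality bounds all these contractions by $O(\log d)$. This proves \eqref{eq:inj}.

Next let $T',T''$ be supported where $T$ is. Suppose each of their entries is $\sigma_\tau$ times a number of size $O(1)$ that does not depend on the signs. For distinct legs $a,b$ define
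\[
G^a_{jj'}=\sum_\rho T'_{j\rho}T''_{j'\rho},\qquad
\Phi^{ab}_{(j,j'),(k,k')}=\sum_\rho T'_{jk\rho}T''_{j'k'\rho}.
\]
Here $j,j'$ sit on leg $a$, the indices $k,k'$ sit on leg $b$, and $\rho$ runs over the remaining legs. The \emph{cross part} of either matrix collects the products of entries from two different terms. If $s>d^{1/20}$, then with high probability
\begin{equation}\label{eq:cross}
\text{the cross parts of $G^a$ and $\Phi^{ab}$ have norm at most }\Lambda\eta\sqrt s .
\end{equation}
Indeed, a fixed row or column involves at most $d^{\delta+1}$ potential products. Each is present with probability at most $p^2$, and each potential term takes part in $O(d)$ of them. By (T1), the number of products in any row or column of a cross part is at most
\begin{equation}\label{eq:pairs}
\Lambda(1+s^2/d^{\delta-1})\le\Lambda\eta^2s .
\end{equation}
Now apply (T2), conditionally on the moduli. The four block matrices have bounded entries. The norm of each is thus at most a constant times the geometric mean of its largest row count and largest column count. If $\tau$ and $\tau'$ are attached to the same side, one count is $O(1)$ and the other is bounded by \eqref{eq:pairs}. If they are attached to opposite sides, a row or column determines one of the two entries up to $O(1)$ choices and confines the other to a fibre. Both counts are then $O(\log d)$ by (S2). Markov's inequality gives \eqref{eq:cross}. We will use it for three pairs $(T',T'')$.

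\paragraph{Step 3: With few terms, Jacobian products reveal most axes.}
Let $s\le d^{1/20}$. Expand the product of two top-degree Jacobians as
\[
J(x)J(x')=\sum_{\lambda=(\nu,\nu')}x^\nu x'^{\nu'}N_\lambda .
\]
A \emph{route} $i\to j\to k$ with label $\lambda=(\nu,\nu')$ consists of the monomial $x_jx^\nu$ in equation $i$ and the monomial $x_kx^{\nu'}$ in equation $j$. The entry $(N_\lambda)_{ik}$ is a sum over such routes, each contributing at least $\kappa^{-2}$ in modulus. Call $i$ \emph{clean} if no route from $i$ shares its label with a route from another variable. We claim that with high probability:
\begin{enumerate}
\item[(R1)] All but $s^5$ variables are clean.
\item[(R2)] For all $i\ne i'$, some route $i\to j\to k$ is the only route with its label, and no route leads from $i'$ to $k$.
\end{enumerate}

\emph{Proof of \textnormal{(R1)}.} Consider routes $i\to j\to k$ and $i'\to j'\to k'$ with the same label and $i\ne i'$. If $j=j'$, two equations share a monomial. The expected number of such coincidences is at most $d^2np^2=O(s^2)$. Suppose $j\ne j'$. The expected number of choices for the two first terms is $O(d^4d^{\delta-1}p^2)=O(s^2d)$. If all four terms are distinct, the second terms contribute a factor $O(d^{\delta-1}(dp)^2)=O(s^2/d)$. Otherwise one of $i,i'$ equals one of $j,j'$, which costs a factor $O(1/d)$. In that case $\nu'$ has $O(1)$ choices, and the second terms contribute $O(1)$. The total expectation is $O(s^4)$, and Markov's inequality applies.

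\emph{Proof of \textnormal{(R2)}.} A connected part of the incidence graph with $t$ terms and $v$ variables has $\delta t-v+1$ independent cycles. For $t\le14$, the expected number of sets of $t$ terms on fewer than $\delta t$ variables is $O(s^{14}/d)=o(1)$. Hence
\begin{equation}\label{eq:unicyclic}
\text{no connected set of at most $14$ terms contains two independent cycles.}
\end{equation}
In particular, an equation has at most one term with a repeated input. By (S3), a bounded set of variables blocks no equation. We can therefore choose four routes from $i$ greedily, so that their eight terms form a tree $\Gamma$ that avoids $i'$. The variables of one route other than $i$ form a \emph{branch}. Call a walk \emph{external} if it uses no term of $\Gamma$.

Suppose a chosen route $i\to j\to k$ shares its label $(\nu,\nu')$ with another route. Each variable of $\nu$ or $\nu'$ is an input of only one term of $\Gamma$. So each term of the other route is either the corresponding term of the chosen route or lies outside $\Gamma$, and at least one lies outside. This gives an external walk between two distinct variables of the branch: from $\nu$ to $\nu'$, from $\nu$ to $j$, or from $j$ to $\nu'$. Two branches of this kind give two independent cycles, contrary to \eqref{eq:unicyclic}.

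Suppose instead that a route leads from $i'$ to $k$. Its first term lies outside $\Gamma$. Its second term lies outside $\Gamma$ or is the second term of the chosen route. This gives an external walk from $i'$ to the branch. Three branches of this kind again contradict \eqref{eq:unicyclic}. So one of the four routes satisfies (R2).

\emph{The algorithm.} Compute the matrices $\hat N_\lambda$ from $\hat f$. Sample a pair of matrices $(X,Y)$ from the Gaussian density proportional to $e^{-q/2}$, where
\[
q(X,Y)=\xi^{-2}\sum_\lambda\Bigl\|X\hat N_\lambda-\sum_{\lambda'}Y_{\lambda\lambda'}\hat N_{\lambda'}\Bigr\|_F^2+\|X\|_F^2+\|Y\|_F^2 .
\]
Up to negligible errors, $\hat N_\lambda=L\sum_{\lambda'}Q_{\lambda\lambda'}N_{\lambda'}L^{-1}$, where $Q$ and $Q^{-1}$ have norm $(\kappa d)^{O(1)}$. Since $q$ has a chi-squared law, $q\le d^{O(1)}$ with probability $1-1/d$. Put $X'=L^{-1}XL$. Then every $X'N_\lambda$ is within negligible distance of the span of the $N_{\lambda'}$. Take the label $\lambda$ from (R2). The $(i',k)$ entry of $X'N_\lambda$ is $X'_{i'i}(N_\lambda)_{ik}$, while that entry vanishes on the whole span. So all off-diagonal entries of $X'$ are negligible.

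If $i$ is clean, then $e_ie_i^\top N_\lambda$ equals $N_\lambda$ or $0$ for every $\lambda$. Hence there is a direction $\Delta=(Le_ie_i^\top L^{-1},Y_i)$ with $q(\Delta)\le(\kappa d)^{O(1)}$. The component of the sample along $\Delta$ has variance $1/q(\Delta)$ and is independent of the $q$-orthogonal component. In $X'$ it changes only the entry $(i,i)$. So, with probability $1-1/d$, every clean diagonal entry is separated from all other diagonal entries by some $g=(\kappa d)^{-O(1)}$ that is known in advance.

Keep the eigenvectors of $X$ whose eigenvalues are at distance at least $g/2$ from all the others. By Gershgorin's theorem, the eigenvalues match the diagonal entries of $X'$ up to negligible errors. Every kept eigenvector is therefore negligibly close to an axis, and all clean axes are found.

\paragraph{Step 4: With many terms, the gauge of least norm is almost diagonal.}
Let $s>d^{1/20}$. Write $G^a,\Phi^{ab}$ for the contractions of a tensor with itself, and $X^{(a)}$ for a matrix acting on leg $a$. Let $\mathcal S$ be the space of traceless symmetric matrices.

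\emph{Estimates for $T$.} Put $\gamma=\E\|T\|^2/d=\Theta(s)$. The same-term part of $G^a$ is its diagonal, whose entries are $\gamma+O(\Lambda\sqrt s)$ by Bernstein's inequality. Let $B^{ab}_{jk}=\sum_\rho T_{jk\rho}^2$. The same-term part of $\Phi^{ab}$ is the bilinear form
\[
\sum_{j,k}B^{ab}_{jk}X_{jj}Y_{kk},
\]
plus $\sum_{j\ne k}B^{ab}_{jk}X_{jk}Y_{kj}$ if both legs are inputs. By symmetry, $\E B^{ab}$ is a combination of the identity and the all-ones matrix, and its entries are $O(s/d)$. By (T3), $\|B^{ab}-\E B^{ab}\|\le\Lambda\sqrt s$. Together with \eqref{eq:cross}, this gives, for $X,Y\in\mathcal S$,
\begin{equation}\label{eq:gap}
\|G^a-\gamma I\|\le\Lambda\sqrt s,\qquad
|\langle T,X^{(a)}Y^{(b)}T\rangle|\le\Lambda(\sqrt s+s/d)\|X\|_F\|Y\|_F .
\end{equation}
For arbitrary $X,Y$ and any operator $Z$ on the remaining legs, Cauchy--Schwarz gives
\[
|\langle T,X^{(a)}Y^{(b)}ZT\rangle|\le\|G^a\|^{1/2}\|G^b\|^{1/2}\|X\|_F\|Y\|_F\|Z\| .
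\]
Also, $G^a$ is the Gram matrix of a flattening of $T$ of norm $O(\sqrt s)$. It follows that, for $\|E\|\le1/2$,
\begin{equation}\label{eq:stable}
\text{passing from $T$ to $(I+E)\cdot T$ changes $G^a$ and $\Phi^{ab}$ by $O(s\|E\|)$ in norm.}
\end{equation}

\emph{Locating the minimum.} Let $\mm(T)\in\mathcal S$ be the traceless part of $G^0-\delta G^1$, and put $\pi(X)=X^{(0)}-\sum_{a\ge1}X^{(a)}$. Then $\mm(T)$ is the gradient of $\frac12\|e^X\cdot T\|^2$ at $X=0$. The derivative $\mathcal H$ of $X\mapsto\mm(e^X\cdot T)$ at $0$ satisfies
\[
\langle\mathcal HX,Y\rangle=2\langle\pi(X)T,\pi(Y)T\rangle .
\]
By \eqref{eq:gap}, $\mathcal H=2(\delta+1)\gamma(I+\Psi)$, where $\Psi$ has norm at most $d^{-1/50}$ on $(\mathcal S,\|\cdot\|_F)$.

We need to invert $\mathcal H$ on $(\mathcal S,\|\cdot\|)$. A gauge multiplies each flattening on the left and on the right. So, in this norm, the first two derivatives of $X\mapsto\mm(e^X\cdot T)$ are $O(s)$ on the unit ball, and $\Psi$ has norm $c_1=O(1)$. Consequently $\Psi^k$ has norm at most $\min(c_1^k,\sqrt d\,d^{-k/50})$. These bounds sum to $O(1)$, so $\mathcal H^{-1}$ has norm $O(1/s)$. The map $X\mapsto X-\mathcal H^{-1}\mm(e^X\cdot T)$ is therefore a contraction near $0$. It yields a zero with
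\begin{equation}\label{eq:newton}
\|X\|=O(\|\mm(T)\|/s).
\end{equation}

We use this argument twice. First restrict it to diagonal $X$ and to the diagonal part of $\mm$, for which the same bounds hold. This gives a diagonal $X_0$ with $\|X_0\|\le\Lambda/\sqrt s$, such that $\mm(T_0)$ has zero diagonal for $T_0=e^{X_0}\cdot T$. The iteration involves only squares of entries, so \emph{$X_0$ does not depend on the signs}. Hence \eqref{eq:cross} applies to $T_0$, and $\|\mm(T_0)\|\le\Lambda\eta\sqrt s$.

By \eqref{eq:stable}, the estimates \eqref{eq:gap} also hold for $e^{X_0}\cdot\tilde T$. Applying \eqref{eq:newton} to this tensor gives $X_1\in\mathcal S$ with
\[
\|X_1\|\le\Lambda\eta/\sqrt s,\qquad \mm(T_*)=0\quad\text{for }T_*=e^{X_1}e^{X_0}\cdot\tilde T .
\]

\emph{The algorithm.} Starting from the input tensor $\hat T$, repeat
\[
\hat T\leftarrow\exp\bigl(-c_2\,\mm(\hat T)/\|\hat T\|^2\bigr)\cdot\hat T
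\]
until $\|\mm(\hat T)\|_F\le d^{-\delta-3}\|\hat T\|^2$, where $c_2>0$ is a small constant. Then multiply $\hat T$ by a positive scalar so that $\|\hat T\|^2=sd$.

For any nonzero tensor $V$ and any $Y\in\mathcal S$ with $\|Y\|_F=1$, consider $\psi(t)=\log\|e^{tY}\cdot V\|^2$. Up to a constant, it is the cumulant generating function of a variable bounded by $2(\delta+1)$. So it is convex, with bounded second and third derivatives. Two things follow. The tensor $T_*$ has the least norm among all gauges of determinant $\pm1$. Each step of the algorithm lowers $\log\|\hat T\|^2$ by $\Omega(d^{-2\delta-6})$. The initial excess is $O(\log\kappa)$, so the loop ends after $d^{O(1)}\log\kappa$ steps.

By the polar decomposition, the final tensor is a multiple of $Oe^{tY}\cdot T_*$, with $O$ orthogonal and $t\ge0$. Take $V=T_*$. Then $\psi'(0)=0$, and $\psi''(0)=\Omega(1/d)$ by \eqref{eq:gap} and \eqref{eq:stable}. Thus $\psi'(t)=\Omega(\min(t,1/d)/d)$, and the stopping rule forces $t=O(d^{-\delta-2})$. All later operations commute with orthogonal maps, so we may take $O=I$. We have shown that
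\begin{equation}\label{eq:balanced}
\hat T=c\,(I+E)e^{X_0}\cdot\tilde T,\qquad c=\Theta(1),\qquad\|E\|\le\Lambda\eta/\sqrt s .
\end{equation}

\paragraph{Step 5: In that gauge, a spectral computation reveals most axes.}
Let $\Phi$ send $X\in\mathcal S$ to the symmetric matrix with entries $\sum_{j,j',\rho}\hat T_{ij\rho}X_{jj'}\hat T_{i'j'\rho}$. Let $r_i$ be row $i$ of $B^{01}(T_0)$ with its mean subtracted. By \eqref{eq:cross}, \eqref{eq:stable} and \eqref{eq:balanced},
\begin{equation}\label{eq:phi}
\|c^{-2}\Phi-\Phi_0\|\le\Lambda\eta\sqrt s,\qquad\text{where }\Phi_0(X)=\diag\bigl(\langle r_i,\diag X\rangle\bigr)_{i\le d}.
\end{equation}
The map $\Phi_0$ has rank at most $d$. Its norm is at most $\Lambda\sqrt s$, because $\E B^{01}$ has constant entries and passing to $T_0$ multiplies the entries of $B^{01}$ by $1+O(\Lambda/\sqrt s)$.

We claim that with high probability, for a number $v=\Theta(s)$,
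\begin{equation}\label{eq:rows}
\langle r_i,r_{i'}\rangle=v\bigl(\mathbf 1_{i=i'}+O(\Lambda\eta)\bigr)\qquad\text{for all }i,i' .
\end{equation}
Consider first the rows for $T$. They are independent, and $r_i=\sum_\mu\theta_{i\mu}^2u_\mu$ for deterministic vectors $u_\mu$ of length $\Theta(1)$. By symmetry the $u_\mu$ sum to zero, so we may center each $\theta_{i\mu}^2$. Hence $v=\E\|r_i\|^2=\Theta(s)$, and by symmetry the covariance of $r_i$ has norm $v/(d-1)$. By (T4), $\|r_i\|=\sqrt v+O(\Lambda(\sqrt{s/d}+s^{1/4}))$. For $i\neq i'$, Bernstein's inequality conditionally on $r_{i'}$ gives $|\langle r_i,r_{i'}\rangle|\le\Lambda(s/\sqrt d+\sqrt s)$. Finally, the rows of $B^{01}$ have length $O(\sqrt s+s/\sqrt d)$, so passing to $T_0$ moves each $r_i$ by at most $\Lambda(1+\sqrt{s/d})$. This proves \eqref{eq:rows}.

\emph{The algorithm.} Let $H$ be a best rank-$d$ approximation of $\Phi$, scaled so that $\|H\|_F^2=d$. Put $H_0=\Phi_0/\sqrt v$. By \eqref{eq:phi} and \eqref{eq:rows}, and because $H-H_0$ has rank at most $2d$,
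\begin{equation}\label{eq:H}
\|H-H_0\|\le\Lambda\eta,\qquad\|H-H_0\|_F^2\le\Lambda\eta^2d .
\end{equation}
Draw $k=\lceil3\log_2d\rceil$ independent standard Gaussian elements $W_l$ of $\mathcal S$. Let $Q_l^+$ and $Q_l^-$ project onto the nonnegative and negative eigenspaces of $Z_l=H(W_l)$. For each $\omega\in\{+,-\}^k$, take a top left singular vector $u$ of
\[
Q_\omega=Q_k^{\omega_k}\cdots Q_1^{\omega_1}.
\]
If $HH^*(uu^\top)$ has an eigenvalue of at least $3/4$, output its top eigenvector. Remove duplicates.

\emph{Every output is accurate.} By \eqref{eq:rows} and \eqref{eq:H}, for every unit vector $u$,
\[
\bigl\|HH^*(uu^\top)-\diag(u_1^2,\dots,u_d^2)\bigr\|\le\Lambda\eta .
\]
If the test is passed, some $u_i^2$ is at least $0.7$. The spectral gap is then bounded below, so the output is within $\Lambda\eta$ of $\pm e_i$. By \eqref{eq:balanced} it is within $\Lambda\eta$ of axis $i$. Conversely, the test is passed whenever $u_i^2\ge0.9$.

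\emph{Most axes are output.} Define $P_l^\pm$ and $P_\omega$ in the same way from the diagonal matrices $D_l=H_0(W_l)$. By \eqref{eq:rows}, the diagonal entries of $D_l$ are Gaussian with variances $1+o(1)$ and correlations $o(1)$. Two indices get the same sign sequence with probability $(\frac12+o(1))^k$. So with high probability the sequences $\omega(i)$ are distinct, and $P_{\omega(i)}=e_ie_i^\top$.

Let $(z,y)$ range over the eigenpairs of $Z_l$. Then $\|Z_l-D_l\|_F^2=\sum(z-(D_l)_{ii})^2y_i^2$. On the other hand, $\|Q_l^\pm-P_l^\pm\|_F^2$ is the sum of $y_i^2$ over the cases in which $z$ and $(D_l)_{ii}$ have opposite signs. For any $t>0$ this gives
\[
\|Q_l^\pm-P_l^\pm\|_F^2\le\#\{i:|(D_l)_{ii}|\le t\}+t^{-2}\|Z_l-D_l\|_F^2 .
\]
With $t=\eta^{2/3}$, the expectation is at most $\Lambda\eta^{2/3}d$ by \eqref{eq:H}. Telescope the product $Q_\omega-P_\omega$, and use that $Q_l^\pm$ and $P_l^\pm$ are pairs of complementary orthogonal projections. This gives
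\[
\sum_\omega\|Q_\omega-P_\omega\|_F^2\le2k\sum_{l}\|Q_l^+-P_l^+\|_F^2,
\]
which is $o(d)$ with high probability. For all but $o(d)$ indices we therefore have $\|Q_{\omega(i)}-e_ie_i^\top\|\le1/100$, and hence $u_i^2\ge0.9$.

\paragraph{Step 6: Most axes determine all axes.}
In both regimes we now hold a tensor $\hat T=cR\cdot\tilde T$, with $c,c^{-1},\|R\|,\|R^{-1}\|\le\varkappa$. We also hold unit vectors $a_j$ within $\varepsilon$ of the axes $\R Re_j$, for all $j$ outside a set $U$. After Step 3 we have $\varkappa=\kappa$, $|U|\le s^5$ and $\varepsilon$ negligible. After Step 5 we have $\varkappa=O(1)$, $|U|=o(d)$ and $\varepsilon=\Lambda\eta$.

For each monomial $\mu=(j_1,\dots,j_\delta)$ in the known axes, compute $\hat T(a_\mu)=\hat T(a_{j_1},\dots,a_{j_\delta})$. Let $t_\mu=(T_{i\mu})_{i\le d}$ be the corresponding fibre. By \eqref{eq:inj}, $\hat T(a_\mu)$ equals $Rt_\mu$ times a scalar of modulus $\varkappa^{\pm O(1)}$, with an error of at most
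\begin{equation}\label{eq:round}
(\varkappa\Lambda)^{O(1)}\bigl(\varepsilon+\|\tilde T-T\|\bigr).
\end{equation}
A nonzero fibre has at most $\log d$ nonzero entries, each of modulus $\Theta(1)$. So we can discard the monomials with $t_\mu=0$ by thresholding. Moreover, there is a known $\vartheta=(\varkappa\Lambda)^{-O(1)}$ such that fibres with different supports give lines $\R Rt_\mu$ at angle at least $10\vartheta$. The computed lines have angular error less than $\vartheta$.

Accept a computed line if at least $s/4$ of the computed lines lie within angle $3\vartheta$ of it. These lines come from fibres with a common support, which is a single index by (S1). So every accepted line approximates an axis, with error \eqref{eq:round}. Conversely, an equation that $U$ does not block has at least $s/4$ private monomials with no input in $U$, so its axis is accepted.

By (S3), repeating this procedure finds every axis, in $6$ rounds in the first regime and $21$ rounds in the second. The final error is negligible in the first regime and $\Lambda\eta$ in the second. One more round identifies the set $\mathcal P_i$ of private monomials of each equation.

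\paragraph{Step 7: Averaging reduces the error to the noise level.}
Let $s>d^{1/20}$. Update all axes simultaneously by
\[
a_i\leftarrow\sum_{\mu\in\mathcal P_i}\operatorname{sign}\langle\hat T(a_\mu),a_i\rangle\,\hat T(a_\mu),
\]
and normalize. Changing the sign of any $a_j$ does not affect the new lines. We may thus write $R^{-1}a_j=\alpha_j(e_j+h_j)$, with $\alpha_j>0$ and $h_j\perp e_j$. Put $|h|=\max_j\|h_j\|$. While $|h|\le\Lambda\eta$ we have $\alpha_j=1+O(\Lambda\eta)$, and the signs in the update are $\sigma_{i\mu}$.

Expand the update in $h$, using \eqref{eq:inj}. Because the monomials are private, the term of order zero is an exact multiple of $e_i$. The multiple is $\beta_i(1+O(\Lambda\eta))$, where $\beta_i=\sum_{\mu\in\mathcal P_i}|T_{i\mu}|=\Theta(s)$. Dividing by coordinate $i$ gives the new error $h^+$, and
\begin{equation}\label{eq:iter}
|h^+-\Omega h|\le\Lambda\eta|h|+\text{negligible}.
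\end{equation}
Here $(\Omega h)_i$ is the component orthogonal to $e_i$ of
\[
\beta_i^{-1}\sum_{\mu\in\mathcal P_i}\sigma_{i\mu}\sum_{l=1}^\delta T(e_{j_1},\dots,h_{j_l},\dots,e_{j_\delta}).
\]

By \eqref{eq:inj}, $|\Omega h|\le\Lambda|h|$. Let $T'$ have entries $\sigma_{i\mu}\delta s/(n_\mu\beta_i)$ on the private terms and zero elsewhere. Then $s\Omega$ is a submatrix of the cross part of $\Phi^{01}$ for the pair $(T',T)$. By \eqref{eq:cross}, $\|\Omega h\|_F\le d^{-1/50}\|h\|_F$. The first bound controls a bounded number of iterations, and the second gives $|\Omega^kh|\le\sqrt d\,d^{-k/50}|h|$ for all $k$. Hence the norm
\[
|h|_*=\sup_{k\ge0}4^k|\Omega^kh|
\]
satisfies $|h|\le|h|_*\le\Lambda|h|$ and $|\Omega h|_*\le|h|_*/4$. Now \eqref{eq:iter} gives $|h^+|_*\le|h|_*/2+\text{negligible}$. The bound $|h|_*\le\Lambda\eta$ is thus preserved, and after $O(\log(1/\xi))$ iterations the error is negligible.

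\paragraph{Step 8: The axes determine the equations.}
Return to the input coordinates. Let $A$ be the matrix whose columns are unit vectors along the computed axes. Up to a negligible error, $A=L\Pi^{-1}$ for a scaled permutation $\Pi$ whose nonzero entries have modulus in $[\kappa^{-1},\kappa]$. So $(A^{-1})_*\hat f$ is negligibly close to $x\mapsto(\Pi_*f)(x-b')$, where $b'=\Pi L^{-1}b$. Thresholding its top-degree coefficients at $\sqrt\xi$ gives the top-degree support, and with it all tied positions.

Write $\theta'$ for the coefficients of $\Pi_*f$. If $(i,\nu)$ is tied to $j$, the shifted field has the coefficient
\[
\theta'_{i\nu}-b'_j(\nu_j+1)\theta'_{i,\nu+e_j}
\]
at that position. Divide it by the computed value of $-(\nu_j+1)\theta'_{i,\nu+e_j}$, and take the median over the positions tied to $j$. By (S4), the result $\hat b_j$ is negligibly close to $b'_j$. Put $\mathcal Bz=A^{-1}z-\hat b$, and obtain $f^\star$ from $\mathcal B_*\hat f$ by deleting all coefficients smaller than $\sqrt\xi$. All errors are negligible, while the nonzero coefficients of $\Pi_*f$ have modulus at least $\kappa^{-O(1)}$. This proves the theorem.
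\end{proof}

\begin{remark}[The lower limit on $s$]
A given variable occurs in no top-degree term with probability about $e^{-(\delta+1)s}$. If $s$ is a small multiple of $\log d$, many variables are absent. When there are no lower-order terms, any linear change among these variables leaves $f$ unchanged. So the order $\log d$ in \textnormal{(A1)} cannot be lowered.
\end{remark}

\begin{remark}[Overcomplete libraries]
If $\hat f$ is learned in a library of larger fixed degree, its coefficients above degree $\delta$ are negligible. Thresholding at $\sqrt\xi$ reveals $\delta$, and the theorem then applies.
\end{remark}

\section{Proofs for Fixed Supports}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
The algorithm of Step 3 needs only (R2), and it returns all clean axes. The two terms of any route form a tree. As in the proof of (R2), a second route with the same label would close a cycle through at most four terms. So all labels are unique and all variables are clean.

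Fix $i\ne i'$ and take two routes from $i$ with different first terms. Their four terms form a tree $\Gamma$. Suppose that routes lead from $i'$ to both endpoints. If $i'\notin\Gamma$, we get external walks from $i'$ to both branches, and hence a cycle through at most eight terms. If $i'$ lies in the first branch, consider its route to the endpoint of the second. The first term of that route is outside $\Gamma$ or is the last term of the first branch. Its second term is outside $\Gamma$ or is the last term of the second branch. They cannot both belong to $\Gamma$, since the branches are disjoint. So an external walk joins the two branches, which closes a cycle through at most six terms. Both cases contradict the hypothesis, and (R2) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparsest}]
Let $V_S$ be the space of fields supported in $S$. Let $W_S$ be the Zariski closure of the image of $(\mathcal A,g)\mapsto\mathcal A_*g$, with $g\in V_S$. The affine group has dimension $d^2+d$, and its diagonal subgroup preserves $V_S$. Hence $\dim W_S\le|S|+d^2$ for every support.

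We show that equality holds under the two hypotheses. Take $g\in V_S$ with all its top-degree coefficients in $S$ nonzero and no lower-order terms. Suppose that the infinitesimal gauge $(X,b)$ satisfies
\[
Xg(x)-Dg(x)(Xx+b)\in V_S .
\]
For $i\ne i'$, let $\mu$ be the monomial given by the first hypothesis. The position $(i',\mu)$ is outside $S$, and its coefficient in this expression is $X_{i'i}g_{i\mu}$. So $X$ is diagonal. A position outside $S$ that is tied to $j$ likewise gives $b_j=0$. The differential at $(\mathrm{id},g)$ therefore has a kernel of dimension $d$, and $\dim W_S=|S|+d^2$.

Now let $|S'|<|S|$. The variety $W_{S'}$ is invariant under the affine group and has smaller dimension than $W_S$, so it does not contain $V_S$. It therefore meets $V_S$ in a null set. There are finitely many supports $S'$, which proves the first claim.

In the random model, the second hypothesis follows from (S4). For the first, equation $i$ has at least $s/2$ private monomials by (S1). If $s>d^{1/20}$, then by \eqref{eq:pairs} only $o(s)$ of them are adjacent to a monomial of equation $i'$. If $s\le d^{1/20}$, at most two are. Indeed, three would give three walks from $i$ to $i'$, each using an edge that the others avoid, and hence two independent cycles on at most six terms. This contradicts \eqref{eq:unicyclic}.
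\end{proof}

\end{document}
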